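# The Memory of Noisy Quantum Reservoirs Grows at an Exact Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum reservoir processes a time series by repeatedly overwriting $k$ of its qubits with an input, applying a unitary, and undergoing depolarizing noise. Its memory was recently shown to last at most exponentially long in $k$, regardless of its size. The known upper and lower exponents are far apart, and closing this gap was posed as an open problem. We solve this problem. If each qubit survives a step with probability $q$, the longest possible memory is $2^{k\Lambda_q+O(\sqrt k)}$ steps, where $\Lambda_q=\sum_{j\ge1}q^{2j}/(1-q^{2j})$. A classical reversible circuit on $O(k^2)$ bits attains this bound. We also find the lifetime exponent of $Rk$ stored bits for every $R$ between an explicit critical rate and the capacity $q^2/(1-q^2)$. Our converses adapt the hidden-state privacy analysis of Asoodeh and Diaz, in which non-linear data processing inequalities replace assumptions on the update maps.

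## I. Introduction

A noisy device can protect information only if it can discard entropy. Aharonov *et al.* [ABIN96] showed that a reversible circuit on $n$ noisy qubits, with no supply of fresh qubits, forgets its input after $O(\log n)$ steps. With an unlimited supply, a repetition code keeps a bit for a time exponential in $n$. Quantum reservoirs [FN17] lie between these extremes, since their only fresh qubits are the $k$ that carry each new input.

Baumann, Stein and Linnhoff-Popien [BSL26] recently proved that $k$ alone limits the memory of a reservoir. When each qubit survives a step with probability $q$, their upper bound, in simplified form, grows like $2^{k/(1-q)^2}$. They also gave a repetition-code reservoir whose exponent is $\frac12\log_2\frac1{1-q^2}$ per input qubit. At $q=0.9$, these two exponents are $100$ and $1.20$. They asked how to close the gap, and whether a quantum code can do better than repetition.

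Senge [Sen26, §10.30.29] then reported numerical evidence that repetition is suboptimal even classically. His reservoir stores many more than $k$ copies and uses the fresh qubits to compress the error pattern. This paper determines the optimal exponent for every $q\in(0,1)$.

### A. Our Contributions and Techniques

A reservoir on $n$ qubits evolves according to

$$\rho_t=\mathcal D_q\big[U(\omega_t\otimes\mathrm{Tr}_{[k]}\,\rho_{t-1})U^*\big],\tag{1}$$

where $\omega_t$ is the $k$-qubit input and $U$ is a fixed unitary. The channel $\mathcal D_q$ independently keeps each qubit with probability $q$ and otherwise replaces it by a maximally mixed qubit. For $0\le u<q^{-2}$, let

$$\Lambda_q(u):=\sum_{j\ge1}\frac{uq^{2j}}{1-uq^{2j}},\qquad \Lambda_q:=\Lambda_q(1),$$

and define

$$\Gamma_q(R):=\sup_{0\le u<1}\Big[\Lambda_q(u)-\frac{uR}{1-u}\Big],\qquad R_q:=\sum_{j\ge1}\frac{q^{2j}}{(2-q^{2j})^2},\qquad C_q:=\frac{q^2}{1-q^2}.$$

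**Main Theorem (Informal).** The best reservoir with $k$ input qubits remembers one bit for $2^{k\Lambda_q+O(\sqrt k)}$ steps. For $R_q\le R<C_q$, the best such reservoir remembers $Rk$ bits for $2^{k\Gamma_q(R)+o(k)}$ steps. Classical reversible circuits attain both exponents.

For example, $\Lambda_{0.9}\approx10.38$. In natural logarithms this is $7.19$, compared with the finite-$k$ values $5.5$ to $6.9$ reported in [Sen26].

Our starting point is the analysis of noisy gradient descent by Asoodeh and Diaz [AD23]. They use nothing about the update except that it keeps the hidden state in a bounded set. On that set, the noise contracts the hockey-stick divergence. This gives a recursion with a multiplicative and an additive term, which they call a coupled non-linear data processing inequality (DPI).

The process (1) has the same structure. The $k$ fresh qubits play the role of a clipped gradient, while depolarization acts as both weight decay and noise. In fact, the magnetization of our optimal reservoir approximately follows

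$$S_t=q\sqrt{S_{t-1}^2+2k\ln2}+\sqrt{1-q^2}\,G_t,\qquad G_t\sim\mathcal N(0,1),$$

while it is positive. This has the form of the regularized process in [AD23].

The main difficulty is that a one-step contraction coefficient gives the wrong exponent, because the likeliest way to forget is spread over many steps. We therefore use a recursion that changes the divergence at each step. The fresh qubits supplied $j$ steps in the past contribute the $j$-th term of $\Lambda_q$.

### B. Comparison with Previous Work

Contraction under input constraints was developed by Polyanskiy and Wu [PW16] and by Asoodeh, Diaz and Calmon [ADC20]. Hirche, Rouzé and Stilck França [HRS23] applied hockey-stick contraction to noisy quantum circuits. The unconstrained contraction coefficient of $\mathcal D_q$ tends to one as $n$ grows, so it cannot give a bound independent of $n$.

Reverse hypercontractivity is due to Borell [Bor82]. Its derivation from logarithmic Sobolev inequalities follows the method of Gross [Gro75]; see [MOS13] and, for quantum systems, [CKMT15, BDR20]. We reproduce that argument to fix the constants. Our Proposition 4 is a quantum, large-deviation counterpart of Borell's Gaussian noise-stability theorem [Bor85].

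The idea of keeping many more than $k$ imperfect copies comes from [Sen26] and is related to algorithmic cooling [BMRVV02]. What we add is an asymptotic analysis and a matching converse. For many messages, we also borrow the orthogonal-signal and sphere-packing arguments of channel coding [Gal68].

### C. Notation

We fix $q\in(0,1)$ and write $K:=k\ln2$ and $\tau:=2^{-n}\mathrm{Tr}$. A state $\rho$ is represented by its *density* $f=2^n\rho$, so the maximally mixed state has density $1$. We let $\|X\|_p:=\tau(|X|^p)^{1/p}$, including for $p<0$ when $X>0$, and $\mathrm{Ent}(X):=\tau(X\ln X)-\tau(X)\ln\tau(X)$. The operators $X_+$ and $X\wedge1$ are defined by functional calculus.

Throughout, $k$ is sufficiently large. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $q$ and on other fixed parameters, but never on $n$, the states or the updates.

## II. Preliminaries

### A. Reservoirs and Their Memory

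**Definition 1.** An *update* is a quantum channel $\Psi$ on $n$ qubits with $\Psi(1)\le e^K$. A *step* is a channel $\mathcal D_q\circ\Psi$, where $\Psi$ is an update. A *block* is a composition of $m:=\lceil\ln k/\ln(1/q)\rceil$ steps, which may differ from each other.

Every iteration of (1) is a step, since its update sends $1$ to $2^kU(\omega_t\otimes1)U^*$. Our converses hold for arbitrary sequences of steps, while our constructions have the form (1).

**Definition 2.** Start a reservoir from the maximally mixed state. It *stores $M$ messages for $T$ steps with error $\delta$* if there are $M$ input sequences of equal length, agreeing in their last $T$ entries, such that a measurement of the final state identifies a uniformly chosen sequence with probability at least $1-\delta$. Let $T^*(k,M,\delta)$ be the supremum of such $T$ over all $n$ and $U$.

For $M=2$, the condition says that the two final states have trace distance at least $1-2\delta$. Thus $T^*(k,2,\delta)$ is the largest possible *memory depth* at that threshold.

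### B. Hockey-Stick Divergence and Hypercontractivity

**Definition 3.** The hockey-stick divergence between densities is $\mathsf E_\varepsilon(f\|g):=\tau\big((f-e^\varepsilon g)_+\big)$.

It equals the maximum of $\tau(P(f-e^\varepsilon g))$ over $0\le P\le1$, and $\mathsf E_0$ is the trace distance. Apart from textbook facts, we rely only on the following result.

**Proposition 1** ([MO10]). For every Hermitian $X$ on $n$ qubits and every $r\in[0,1]$, we have $\|\mathcal D_rX\|_2\le\|X\|_{1+r^2}$.

Write $\mathcal D_{e^{-t}}=e^{-t\mathcal L}$, where $\mathcal L=\sum_l(\mathrm{id}-\mathcal R_l)$ and $\mathcal R_l$ replaces qubit $l$ by a maximally mixed qubit. Appendix A derives two known consequences of Proposition 1.

**Lemma 1.** (a) Let $\chi$ and $\psi>0$ be $C^1$ functions on $(0,\infty)$ with $(\psi')^2\le\chi'$. Then, for $X>0$,
$$\tau(\chi(X)\mathcal LX)\ge\tfrac12\mathrm{Ent}(\psi(X)^2).$$

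(b) If $f$ is a density, $0<u<q^{-2}$ and $u\ne1$, then $\|\mathcal D_qf\|_{1-u}\ge\|f\|_{1-uq^2}$.

## III. Main Results

We first record everything that our converses use about the updates. All results in this section are proved in Appendix B.

**Lemma 2.** Let $\Psi$ be an update, $X$ be Hermitian, $h\ge0$ and $0<p<1$. Then:

(a) $\|\Psi X\|_1\le\|X\|_1$ and $\|\Psi X\|_2\le e^{K/2}\|X\|_2$;

(b) $\|\Psi h\|_p\ge e^{-K(1-p)/p}\|h\|_p$;

(c) $\tau\big((e^{-K}\Psi h)\wedge1\big)\ge e^{-K}\tau(h\wedge1)$.

Call a Hermitian $X$ *settled* if $\|X\|_1\le1$ and $\|X\|_2\le2e^{C_qK}$. The settled operators play the role of the bounded parameter space in [AD23].

**Lemma 3.** Let $\alpha:=2q^2/(1+q^2)\le q$. If $\Phi$ is a step and $X$ is Hermitian with $\|X\|_1\le1$, then
$$e^{-C_qK}\|\Phi X\|_2\le\big(e^{-C_qK}\|X\|_2\big)^\alpha.$$

Hence steps preserve settled operators, and all the states in Definition 2 are settled. Since $\|f\|_2\le2^{n/2}$ for every density, any other initial state is settled after $O(\log n)$ steps.

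### A. Storing One Bit

The next proposition shows that no sequence of updates can keep a state entirely within half of the space.

**Proposition 2.** Fix $A\ge1$. Let $f$ be a density with $\|f\|_2\le Ae^{C_qK}$, let $\Phi$ be a block, and let $\Pi$ be a projector with $\tau(\Pi)\le\frac12$. Then
$$\tau\big((1-\Pi)\Phi f\big)\ge e^{-K\Lambda_q-O(\sqrt k)}.$$

This gives a contraction coefficient on the settled set, and therefore exponential forgetting.

**Theorem 1.** There is an $L=2^{k\Lambda_q+O(\sqrt k)}$ such that, for all $n$, all settled densities $f,g$ and all steps $\Phi_1,\dots,\Phi_T$,
$$\mathsf E_0(\Phi_T\cdots\Phi_1f\,\|\,\Phi_T\cdots\Phi_1g)\le2^{-\lfloor T/L\rfloor}.$$

For the lower bound, let $S(x):=N^{-1/2}\sum_ix_i$ be the magnetization of a register $x\in\{\pm1\}^N$. On such a register, $\mathcal D_q$ flips each coordinate independently with probability $(1-q)/2$.

**Proposition 3.** Fix $u\in(0,1]$, and let $N\in\{k^2,k^2+1\}$ be odd. There are a map $F:\{\pm1\}^N\to\{\pm1\}^N$, a number $\lambda>0$ and an integer $t_0$ such that:

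(a) every point has at most $2^k/k^3$ preimages under $F$;

(b) $S(Fx)\ge S(x)$ and $S(Fx)>0$ for all $x$;

(c) if $Z_t$ is obtained by applying the noise to $F(Z_{t-1})$, then, for every $Z_0$ and every $t\ge t_0$,
$$\mathbb E\,e^{-\lambda S(Z_t)}\le\exp\Big(-K\Lambda_q(u)-\frac{1-u}{2u}\lambda^2+O(\sqrt k)\Big).$$

Property (a) lets us implement $F$ reversibly with the available fresh qubits. Taking $u=1$ closes the gap left in [BSL26].

**Theorem 2.** For every $\delta\in(0,\frac12)$,
$$\log_2T^*(k,2,\delta)=k\Lambda_q+O(\sqrt k).$$
The lower bound is attained with $n=O(k^2)$, a permutation matrix $U$, and two classical input sequences that differ in a single entry.

### B. Storing Many Bits

The converse for $M\approx2^{Rk}$ messages rests on three observations.

1. On the exponential scale, depolarization spreads a state at least as fast as Gaussian noise does.
2. Consequently, a state leaks out of every subspace of relative dimension $2^{-Rk}$.
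3. A typical message dominates the average state only on a subspace of this size, so the leakage reduces their hockey-stick divergence.

For $h\ge0$ with $h\neq0$, let $w(h):=-\ln\tau(h\wedge1)$. This is a reparametrization of the hockey-stick divergence, since $w(e^{-\varepsilon}f)=\varepsilon-\ln(1-\mathsf E_\varepsilon(f\|1))$. The next three propositions make the observations precise.

**Proposition 4.** Let $x,y\in\mathbb R$ and $V:=(x-qy)^2/(1-q^2)$. Then
$$\big(w(e^V\mathcal D_qh)-y^2\big)_+\le\big(w(h)-x^2\big)_++O(1+\sqrt V),$$
where the implied constant depends only on $q$.

**Proposition 5.** Fix $A\ge1$ and $0<R\le C_q$. Let $f$ be a density with $\|f\|_2\le Ae^{C_qK}$, let $\Phi$ be a block, and let $\Pi$ be a projector with $\tau(\Pi)\le Ae^{-KR}$. Then
$$\tau\big((1-\Pi)\Phi f\big)\ge e^{-K\Gamma_q(R)-o(k)}.$$

**Proposition 6.** Fix $\zeta\in(0,1)$ and $0<R\le C_q$. Let $M\ge2^{Rk}$ and $e^\varepsilon=\zeta M$. For densities $\mathbf f=(f_1,\dots,f_M)$ with average $\bar f$, put $H(\mathbf f):=\frac1M\sum_i\mathsf E_\varepsilon(f_i\|\bar f)$. There is a $\theta=e^{-K\Gamma_q(R)-o(k)}\in(0,1]$ such that, for all settled $f_1,\dots,f_M$ and every block $\Phi$,
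$$H(\Phi\mathbf f)\le(1-\theta)H(\mathbf f)+2\zeta\theta.\tag{2}$$

Inequality (2) is a non-linear DPI of the type used in [AD23]. Iterating it gives the upper bound below, and Proposition 3 gives the lower bound.

**Theorem 3.** Fix $\delta\in(0,1)$ and $0<R<C_q$, and let $M=2^{\lceil Rk\rceil}$. Then
$$\max_{0\le u\le1/2}\Big[\Lambda_q(u)-\frac{uR}{1-u}\Big]-o(1)\;\le\;\frac{\log_2T^*(k,M,\delta)}k\;\le\;\Gamma_q(R)+o(1).$$
Both exponents are positive, and they coincide when $R\ge R_q$. If instead $R\ge C_q$, then $T^*(k,M,\delta)\le2^{o(k)}$.

## IV. Discussion

Theorem 1 also applies to circuits with noise $\mathcal D_q$ after each layer and at most $k$ resets per layer. Suppose such a circuit has depth $T\gg\log n$ and keeps two inputs at constant trace distance. Then $k\ge(1-o(1))\log_2T/\Lambda_q$, however wide the circuit is. Theorem 2 shows that this constant is optimal when a layer may be any unitary. Since $\ln\|\Psi(1)\|_\infty$ measures the work cost of an operation [FDOR15], the result can also be read as the work per step needed to keep one bit.

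Our results are asymptotic in $k$, and the unitary in (1) is noiseless and of unrestricted complexity. The construction for Theorem 3 uses exponentially many qubits. We have not determined the exponent for $0<R<R_q$, where the two bounds in Theorem 3 differ. Nor have we determined the lifetime of a stored qubit, for which Theorem 1 gives only an upper bound.

## Appendix A. Auxiliary Results

**Proof of Lemma 1.** (a) Differentiating Proposition 1 at $r=1$, where it is an equality, gives $\mathrm{Ent}(Y^2)\le2\tau(Y\mathcal LY)$ for $Y>0$.

Let $X=\sum_ix_iP_i$ be the spectral decomposition. For $i\ne j$, the numbers $c_{ij}:=\sum_l\tau(P_i\mathcal R_lP_j)$ are nonnegative and symmetric. Since $\mathcal L1=0$, any functions $a,b$ satisfy
$$\tau\big(a(X)\mathcal Lb(X)\big)=\sum_{i<j}c_{ij}\big(a(x_i)-a(x_j)\big)\big(b(x_i)-b(x_j)\big).$$
By Cauchy–Schwarz, $(\psi(x_i)-\psi(x_j))^2\le(\chi(x_i)-\chi(x_j))(x_i-x_j)$. Taking $Y=\psi(X)$ proves (a).

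(b) Since $\mathcal D_qf\ge(1-q)^n$, we may assume by continuity that $f>0$. Let $f_t=e^{-t\mathcal L}f$ and $p=p(t)=1-uq^2e^{2t}$, so that $\dot p=-2(1-p)$. When $p\ne0$,
$$\tau(f_t^p)\,\frac{d}{dt}\ln\|f_t\|_p=-\frac{2(1-p)}{p^2}\mathrm{Ent}(f_t^p)-\tau(f_t^{p-1}\mathcal Lf_t).$$
This is nonnegative by (a), applied with $\chi(z)=-z^{p-1}$ and $\psi(z)=2\sqrt{1-p}\,z^{p/2}/|p|$. Moreover, $\ln\|f_t\|_p$ extends continuously through $p=0$. Comparing $t=0$ with $t=\ln(1/q)$ proves (b). ∎

The next lemma describes the likeliest path to an error. It is used in both the constructions and the converse for many bits.

**Lemma 4.** Fix $u\in(0,1]$. Let $a_j:=uq^{2j}/(1-uq^{2j})$ for $j\ge1$, and $\ell_j:=\big(\sum_{i>j}q^{-2(i-j)}a_i^2\big)^{1/2}$ for $j\ge0$.

(a) We have $q^2\ell_{j-1}^2=\ell_j^2+a_j^2$ and $\ell_j\le q^2\ell_{j-1}$. Moreover,
$$(1-q^2)\sum_{j\ge0}\ell_j^2=\Lambda_q(u)-\frac{1-u}u\,\ell_0^2.\tag{3}$$

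(b) The function $r(u):=(1-u)^2\Lambda_q'(u)$ decreases strictly from $C_q$ to $0$ on $[0,1]$, and $r(\frac12)=R_q$. For $u<1$, the supremum defining $\Gamma_q(r(u))$ is attained at $u$ and equals (3).

(c) For $u<1$, put $a_0:=u/(1-u)$ and $y_j:=\ell_j/a_j$. Then $y_0^2=r(u)$, $y_j^2\le C_q$, and
$$y_{j-1}=q\sqrt{y_j^2+1}-(1-q^2)\ell_{j-1}.\tag{4}$$

**Proof.** The inequality $a_{j+1}\le q^2a_j$ shows that the series converge, that $\ell_j\le q^2\ell_{j-1}$, and that $y_j^2\le C_q$. The first identity in (a) follows from the definition. The coefficient of $a_i^2$ in $(1-q^2)\sum_j\ell_j^2+\frac{1-u}u\ell_0^2$ is
$$(q^{-2i}-1)+\frac{1-u}u\,q^{-2i}=\frac1{a_i},$$
which proves (3).

Next, $r(u)=\sum_{j\ge1}q^{2j}\big(\frac{1-u}{1-uq^{2j}}\big)^2$. This gives the monotonicity, the stated values of $r$, and $r(u)=y_0^2$. The derivative of $\Lambda_q(v)-vR/(1-v)$ is $(r(v)-R)/(1-v)^2$. Thus, for $R=r(u)$, the maximum is at $v=u$, and its value is $\Lambda_q(u)-a_0y_0^2$, which equals (3).

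Finally, (4) follows from $\sqrt{y_j^2+1}=q\ell_{j-1}/a_j$ and $q^2/a_j-1/a_{j-1}=1-q^2$. ∎

## Appendix B. Proofs of the Main Results

**Proof of Lemma 2.** Let $(v_j)$ be an orthonormal eigenbasis of $X$ with eigenvalues $x_j$, and let $(v_i')$ be one of $\Psi X$. The eigenvalues of $\Psi X$ are $x_i'=\sum_jB_{ij}x_j$, where
$$B_{ij}:=\langle v_i',\Psi(v_jv_j^*)v_i'\rangle\ge0.$$
The columns of $B$ sum to $1$, and its rows sum to at most $e^K$. By the triangle inequality and Cauchy–Schwarz,
$$|x_i'|\le\sum_jB_{ij}|x_j|,\qquad (x_i')^2\le e^K\sum_jB_{ij}x_j^2.$$
When $X=h\ge0$, concavity also gives $(x_i')^p\ge e^{-K(1-p)}\sum_jB_{ij}x_j^p$. Summing over $i$ proves (a) and (b).

For (c), the operator $Y:=e^{-K}\Psi(h\wedge1)$ satisfies $Y\le1$ and $Y\le e^{-K}\Psi h$. By monotonicity of eigenvalues, $\tau((e^{-K}\Psi h)\wedge1)\ge\tau(Y)=e^{-K}\tau(h\wedge1)$. ∎

**Proof of Lemma 3.** Write $\Phi=\mathcal D_q\circ\Psi$. Proposition 1, Hölder's inequality and Lemma 2(a) give
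$$\|\Phi X\|_2\le\|\Psi X\|_{1+q^2}\le\|\Psi X\|_1^{1-\alpha}\|\Psi X\|_2^\alpha\le\big(e^{K/2}\|X\|_2\big)^\alpha.$$
The claim follows because $\alpha/2=(1-\alpha)C_q$. ∎

**Proof of Proposition 2.** Let $s=k^{-1/2}$ and $p_j=1-(1+s)q^{2j}$. Then $p_0=-s$, and $p_j\in(0,1)$ for $j\ge1$. Lemmas 1(b) and 2(b) show that, for every density $g$, update $\Psi$ and $j\ge1$,
$$\ln\|\mathcal D_q\Psi g\|_{p_{j-1}}\ge\ln\|g\|_{p_j}-K\frac{1-p_j}{p_j}.$$
Applying this to the $j$-th last step of the block, for $j=1,\dots,m$, we obtain
$$\ln\|\Phi f\|_{-s}\ge\ln\|f\|_{p_m}-K\Lambda_q(1+s).$$

For $0<p<1$, Jensen's inequality with weights given by $f$ yields $\tau(f^p)\ge\tau(f^2)^{p-1}$. Since $1-p_m=O(k^{-2})$ and $\ln\|f\|_2=O(k)$, it follows that $\ln\|f\|_{p_m}\ge-O(1)$. Also, $\Lambda_q(1+s)=\Lambda_q+O(s)$. Hence
$$\|\Phi f\|_{-s}\ge e^{-K\Lambda_q-O(\sqrt k)}.$$

Put $g=\Phi f>0$ and $P=1-\Pi$. Apply Hölder's inequality in an eigenbasis of $g$, with the diagonal entries of $P$ as weights. This gives
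$$\tfrac12\le\tau(P)\le\tau(Pg)^{s/(1+s)}\,\tau(g^{-s})^{1/(1+s)}.$$
Therefore $\tau(Pg)\ge2^{-1-1/s}\|g\|_{-s}$, as required. ∎

**Proof of Theorem 1.** Let $\theta$ be the lower bound in Proposition 2 for $A=8$, and let $L:=m(\lceil1/\theta\rceil+1)$. We claim that if $X$ is settled and traceless, and $X'$ is its image after any $L$ steps, then $2X'$ is settled. The theorem follows by applying this claim repeatedly, starting from $X=(f-g)/2$, and using Lemma 2(a) for any remaining steps.

Suppose first that $\|X\|_1>\frac12$. The positive and negative parts of $X$ give
$$X=\tfrac12\|X\|_1(f_+-f_-),$$
where $f_\pm$ are densities with $\|f_\pm\|_2\le8e^{C_qK}$. Let $\Phi$ be a block, and let $\Pi$ project onto the positive eigenspaces of $\Phi X$. Then
$$\|\Phi X\|_1=2\tau(\Pi\,\Phi X)=\|X\|_1\Big[1-\tau\big((1-\Pi)\Phi f_+\big)-\tau(\Pi\,\Phi f_-)\Big].$$
One of $\Pi$ and $1-\Pi$ has normalized trace at most $\frac12$. Thus Proposition 2 gives $\|\Phi X\|_1\le(1-\theta)\|X\|_1$.

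All images of $X$ are settled, and their 1-norms do not increase. So, for any settled traceless $X$, the image $Y$ after $\lceil1/\theta\rceil$ blocks satisfies $\|2Y\|_1\le1$ and $e^{-C_qK}\|2Y\|_2\le4$. Since $\alpha^m\le1/k$, Lemma 3 shows that one more block makes $2Y$ settled. ∎

**Proof of Proposition 3.** Let $K':=K-C\ln k$, with a constant $C$ chosen below, and let $y_*:=\sqrt{4K/(1-q)}$. A *layer* is a nonempty level set of $S$. Define $F$ to be the identity on layers with $S\ge y_*$. A layer with $S=y<y_*$ is mapped, as evenly as possible, into the lowest layer with
$$S=y'\ge\sqrt{y_+^2+2K'}.$$
This layer exists because $y_*=O(\sqrt k)$ and $\sqrt N\ge k$. Property (b) is immediate.

By the entropy bounds for binomial coefficients, the layer $S=y$ has at most $2^Ne^{-y^2/2}$ elements and at least $2^Ne^{-y^2/2-y^4/N}/(N+1)$. Adjacent layers are $2/\sqrt N$ apart, so
$$y'^2/2\le y_+^2/2+K'+O(1),\qquad y'^4/N=O(1).$$
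Each of the $N+1$ layers therefore contributes $O(Ne^{K'})$ preimages to any given point. This proves (a) if $C$ is large enough.

For all $x$ and all $c\in[0,q]$, we have
$$S(Fx)\ge cS(x)+\sqrt{2K'(1-c^2)}.\tag{5}$$
If $S(x)<y_*$, this follows from Cauchy–Schwarz. Otherwise it follows from $y_*^2\ge2K'(1+c)/(1-c)$.

Let $\lambda_j:=\sqrt{2K'}\,\ell_j$, with $\ell_j$ as in Lemma 4. Taking $c=\ell_{j+1}/(q\ell_j)\le q$ in (5) and using Lemma 4(a), we get
$$q\lambda_jS(Fx)\ge\lambda_{j+1}S(x)+2K'a_{j+1}.\tag{6}$$

The noise turns a coordinate $x_i$ into a sign with mean $qx_i$ and variance $1-q^2$. The logarithmic moment generating function of a random sign has third derivative at most $1$ in absolute value. Taylor's theorem and (6) thus give
$$\mathbb E\,e^{-\lambda_jS(Z_t)}\le\exp\Big(K'(1-q^2)\ell_j^2-2K'a_{j+1}+\frac{\lambda_j^3}{\sqrt N}\Big)\,\mathbb E\,e^{-\lambda_{j+1}S(Z_{t-1})}.$$
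Iterate this from $j=0$. The last factor is at most $e^{\lambda_t\sqrt N}$, which tends to $1$ as $t\to\infty$, and $\sum_j\lambda_j^3/\sqrt N=O(\sqrt k)$. By (3), for all sufficiently large $t$, uniformly in $Z_0$,
$$\ln\mathbb E\,e^{-\lambda_0S(Z_t)}\le-K'\Lambda_q(u)-\frac{1-u}{2u}\lambda_0^2+O(\sqrt k).$$
This proves (c) with $\lambda=\lambda_0$. ∎

**Proof of Theorem 2.** Theorem 1 gives $T^*(k,2,\delta)\le L\big(1+\log_2\frac1{1-2\delta}\big)$, which is the upper bound.

For the lower bound, consider any family of at most $k^2$ maps $F_c$ on bit strings, each with at most $2^k/k^3$ preimages per point. Use $\lceil2\log_2k\rceil$ input bits for the *command* $c$, and set the other input bits to zero. Those bits have room for the index of $x$ among the preimages of $F_c(x)$. The map
$$(c,0,x)\mapsto(c,\text{index of }x,F_c(x))$$
is injective, so it extends to a permutation $U$. Hence a single reservoir of the form (1) implements the whole family.

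Take $F$ from Proposition 3 with $u=1$, and use three commands:

- *set* applies $F$;
- *hold* sends $x$ to $F(x)$ if $S(x)>0$, and to $-F(-x)$ otherwise;
- *flip* applies *hold* and then negates all coordinates.

Since $N$ is odd, $S$ never vanishes. By property (b), *hold* preserves the sign of $S$, so all three maps satisfy the bound on preimages.

The two input sequences consist of $t_0$ *set* commands, then either *hold* or *flip*, and then $T$ *hold* commands. Under the first sequence, the register agrees with the chain $Z_t$ until the first $t\ge t_0$ with $S(Z_t)<0$. Under the second, the law of the final register is the mirror image. By Markov's inequality, property (c) and a union bound, the sign of $S$ misidentifies the sequence with probability at most
$$(T+2)\,e^{-K\Lambda_q+O(\sqrt k)}.$$
This is at most $\delta$ for some $T=2^{k\Lambda_q-O(\sqrt k)}$. ∎

**Proof of Proposition 4.** By continuity, assume that $h>0$. We replace $z\wedge1$ by a smooth concave function. Let $\eta:=1/(4+\sqrt V)$, and define, for $z>0$,
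$$\phi(z):=\frac z{(1+z^\eta)^{1/\eta}},\qquad\sigma:=1-\phi^\eta,\qquad\bar\sigma:=\sigma+4\eta,\qquad\psi:=2\sqrt{\phi\,\frac{1-\sigma}{\bar\sigma}}.$$
Then $2^{-1/\eta}(z\wedge1)\le\phi(z)\le z\wedge1$. Differentiation gives
$$z\phi'=\sigma\phi,\qquad-z^2\phi''=(1+\eta)\sigma(1-\sigma)\phi,\qquad z\psi'=\frac{\sigma\psi}2\Big(1+\frac{\eta(1+4\eta)}{\bar\sigma}\Big).$$
Since $\eta\le\frac14$,
$$(z\psi')^2\le\sigma(1-\sigma)\phi\,\Big(1-\frac{4\eta}{\bar\sigma}\Big)\Big(1+\frac{2\eta}{\bar\sigma}\Big)^2\le-z^2\phi''.\tag{7}$$
Moreover, $(1-\sigma)\ln\frac1{1-\sigma}\le\sigma$ implies that
$$\psi^2\ln(1/\phi)\le4\phi/\eta.\tag{8}$$

Let $t_1:=\ln(1/q)$, and let $\xi$ solve
$$\xi-\dot\xi=\frac{2(x-qy)}{1-q^2}\,e^{-t},\qquad\xi(0)=x.$$
Then $\xi(t_1)=y$, and $v:=(\xi-\dot\xi)^2/2$ satisfies $\int_0^{t_1}v=V$. Put
$$h_t:=e^{\int_0^tv}\,e^{-t\mathcal L}h,\qquad G:=\tau(\phi(h_t)),\qquad W:=-\ln G.$$
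From now on, $\phi,\psi,\sigma,\bar\sigma$ are evaluated at $h_t$, so they commute.

By (7), Lemma 1(a) applies with $\chi=-\phi'$. Since $\tau(\phi/G)=1$, Gibbs' inequality gives $\mathrm{Ent}(\psi^2)\ge\tau(\psi^2\ln(\phi/G))$. Combining these facts with (8), we find
$$\dot G\ge\tfrac12\mathrm{Ent}(\psi^2)+v\,\tau(\sigma\phi)\ge\tau\Big(\phi\Big[2W\frac{1-\sigma}{\bar\sigma}+v\sigma-\frac2\eta\Big]\Big).$$
Whenever $W\ge\xi^2$, the bracket is at least
$$\frac{2\xi^2}{\bar\sigma}+v\bar\sigma-2\xi^2-4\eta v-\frac2\eta\;\ge\;-2\xi\dot\xi-4\eta v-\frac2\eta.$$
Here we used the AM–GM bound $2\xi^2/\bar\sigma+v\bar\sigma\ge2\xi(\xi-\dot\xi)$. Thus
$$\frac d{dt}(W-\xi^2)\le4\eta v+\frac2\eta\qquad\text{whenever }W\ge\xi^2.$$
Consequently, $(W-\xi^2)_+$ increases by at most $4\eta V+2t_1/\eta$ on $[0,t_1]$. The result follows from $w(h_t)\le W\le w(h_t)+1/\eta$ and the choice of $\eta$. ∎

**Proof of Proposition 5.** Fix $R'\in(0,R)$, and choose $u$ with $r(u)=R'$ in Lemma 4. Define $\tilde y_m>0$ by $e^{K\tilde y_m^2}=A^2e^{2C_qK}$, and obtain $\tilde y_{m-1},\dots,\tilde y_0$ from the recursion (4). This recursion is $q$-Lipschitz, so $|\tilde y_j-y_j|=O(q^{m-j})$. In particular, the $\tilde y_j$ are bounded and $K\tilde y_0^2=KR'+O(1)$.

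Let $h_m:=e^{-K\tilde y_m^2}f$. The inequality $z\wedge1\ge z-z^2/4$ and the bound on $\|f\|_2$ give $w(h_m)\le K\tilde y_m^2+1$.

Let $\Psi_j$ be the $j$-th last update of the block, and define
$$h_{j-1}:=e^{V_j}\mathcal D_q(e^{-K}\Psi_jh_j).$$
Here $V_j$ is the value of $V$ in Proposition 4 for $x=\sqrt{K(\tilde y_j^2+1)}$ and $y=\sqrt K\,\tilde y_{j-1}$. The identity $V=x^2-y^2+(qx-y)^2/(1-q^2)$ shows that
$$V_j-K=K\big(\tilde y_j^2-\tilde y_{j-1}^2+(1-q^2)\ell_{j-1}^2\big).$$
These exponents telescope. By Lemma 4(b),
$$h_0\le e^{K(\Gamma_q(R')-R')+O(1)}\,\Phi f.$$

On the other hand, Lemma 2(c) and Proposition 4 show that each step increases $(w(h_j)-K\tilde y_j^2)_+$ by at most $O(\sqrt k)$. Since $m=O(\ln k)$, we get $w(h_0)\le KR'+o(k)$. Therefore
$$
\begin{aligned}
e^{-KR'-o(k)}\le\tau(h_0\wedge1)&\le\tau(\Pi)+\tau\big((1-\Pi)h_0\big)\\
&\le Ae^{-KR}+e^{K(\Gamma_q(R')-R')+O(1)}\,\tau\big((1-\Pi)\Phi f\big).
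\end{aligned}
$$
The first term is negligible because $R'<R$. Hence $\tau((1-\Pi)\Phi f)\ge e^{-K\Gamma_q(R')-o(k)}$. Finally, $\Gamma_q$ is finite and convex on $(0,\infty)$, and hence continuous there, so we may let $R'\uparrow R$. ∎

**Proof of Proposition 6.** Write $g_i=\Phi f_i$ and $\bar g=\Phi\bar f>0$. Let $\Pi_i$ project onto the positive eigenspaces of $g_i-e^\varepsilon\bar g$. By Sylvester's law of inertia, the rank of $\Pi_i$ is the number of eigenvalues of $\bar g^{-1/2}g_i\bar g^{-1/2}$ that exceed $e^\varepsilon$. Thus
$$\frac1M\sum_i\tau(\Pi_i)\le\frac{e^{-\varepsilon}}M\sum_i\tau(\bar g^{-1}g_i)=\frac1{\zeta M}.\tag{9}$$

Let $X_i:=(f_i-e^\varepsilon\bar f)_+$ and $e_i:=\tau(X_i)\le1$. Monotonicity of eigenvalues gives $\|X_i\|_2\le\|f_i\|_2$. Positivity of $\Phi$ gives
$$\mathsf E_\varepsilon(g_i\|\bar g)\le\tau(\Pi_i\,\Phi X_i)\le e_i.\tag{10}$$

Call $i$ *good* if $e_i\ge\zeta$ and $\tau(\Pi_i)\le1/(\zeta^2M)$. For good $i$, apply Proposition 5 to $X_i/e_i$ with $A=2/\zeta^2$, and let $\theta$ be the resulting lower bound. This improves the right side of (10) to $(1-\theta)e_i$.

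By (9) and Markov's inequality, the remaining indices satisfy $\frac1M\sum_{i\text{ not good}}e_i\le2\zeta$. Averaging over $i$ proves (2). ∎

**Proof of Theorem 3.** *Upper bound.* Take $\zeta=(1-\delta)/4$. For any measurement $(P_i)$ and any densities $\mathbf f$,
$$\frac1M\sum_i\tau(P_if_i)\le H(\mathbf f)+\frac{e^\varepsilon}M=H(\mathbf f)+\zeta.$$
Iterate (2) over the $\lfloor T/m\rfloor$ complete blocks among the last $T$ steps, and absorb the remaining steps into the measurement. This gives
$$4\zeta=1-\delta\le(1-\theta)^{\lfloor T/m\rfloor}+3\zeta.$$
Hence $T\le m(1+\theta^{-1}\ln(1/\zeta))=2^{k\Gamma_q(R)+o(k)}$. For $R\ge C_q$, apply the same argument at rate $C_q$, where $\Gamma_q(C_q)=0$.

*Lower bound.* Fix $u\in(0,\frac12]$, and take $F$ from Proposition 3. Let $b=\lceil Rk\rceil$, and use $M$ registers labeled by $\{0,1\}^b$. There are $b+2$ commands:

- *set* applies $F$ to the register labeled $0^b$;
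- *hold* applies $F$ to the register with the largest magnetization, breaking ties by the smallest label;
- *move*$_i$ applies *hold* and then permutes the registers by flipping bit $i$ of their labels.

Since $F$ never decreases $S$, the register selected by *hold* can be identified from the output. All commands therefore satisfy the bound on preimages, and they are implemented as in the proof of Theorem 2.

To store $v\in\{0,1\}^b$, first issue $t_0$ *set* commands. Then, for $i=1,\dots,b$, issue *move*$_i$ if $v_i=1$ and *hold* otherwise. Finish with $T$ *hold* commands, and decode by the label of the most magnetized register.

Compare this with an ideal process that always applies $F$ to the originally selected register, following it through the moves. In the ideal process, that register is the chain $Z_t$. At each time, the other registers are uniform and independent of it. The two processes agree, and decoding succeeds, unless some other register has magnetization at least $S(Z_t)$ at a time $t_0\le t\le t_0+b+T$.

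Let $\varrho=u/(1-u)\le1$. By Hoeffding's inequality, the probability of this event at a given time is at most
$$
\begin{aligned}
\mathbb E\min\big\{1,Me^{-S(Z_t)_+^2/2}\big\}&\le M^\varrho\,\mathbb E\,e^{-\varrho S(Z_t)_+^2/2}\\
&\le M^\varrho e^{\lambda^2/(2\varrho)}\,\mathbb E\,e^{-\lambda S(Z_t)}\\
&\le M^\varrho e^{-K\Lambda_q(u)+O(\sqrt k)}.
\end{aligned}
$$
The second inequality uses $\varrho y_+^2/2\ge\lambda y-\lambda^2/(2\varrho)$, and the third is Proposition 3(c).

Choose $u\le\frac12$ to maximize $\Lambda_q(u)-\varrho R$. The maximum is positive because $\Lambda_q'(0)=C_q>R$. A union bound over the $T+b+1$ times now gives the stated lower bound. By Lemma 4(b), the unconstrained maximizer lies in $(0,\frac12]$ when $R_q\le R<C_q$, so the two exponents coincide in that range. ∎
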